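# Treewidth and the Limits of Anomaly Localization in Sparse Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sensor network is observed in a normal period and in a test period. The two periods follow centered Gaussian graphical models on a graph $G$ and differ by at least a fixed Kullback–Leibler divergence. The healthy sensors keep their joint distribution. We study how well a faulty sensor can be named in the worst case, when the strength of the correlations is unrestricted.

Polynomially many readings suffice to list $\mathrm{tw}(G)+1$ sensors that include a faulty one with high probability, where $\mathrm{tw}$ is treewidth. They also suffice for a normalized anomaly score to put nearly $1/(2h_f(G))$ of its mass on faulty sensors, where $h_f$ is the fractional Hadwiger number. If sensors have sufficiently many channels, no shorter list has vanishing error probability, and no score guarantees more than $1/h_f(G)$, at any sample size.

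With two channels, the list bound is tight up to a polylogarithmic factor on every graph. With scalar sensors, bounded lists exist exactly for graph families of bounded treewidth, and both bounds are tight up to constants on planar graphs. Some scalar networks of degree four require lists of $\Omega(n/\log n)$ of their $n$ sensors. The hard instances are small gain errors in ill-conditioned models.

## BACKGROUND

Anomaly localization should tell an engineer which part of a system to inspect. Phan, Menickelly, Kalagnanam and Idé [1], following Idé et al. [2], fit one Gaussian graphical model to normal data and another to test data. They limit the number of nonzeros in each precision matrix and score each sensor by the change in its conditional distribution. Strongly correlated sensors are a main motivation. Their theorems concern the optimization problem, and leave open whether sparse models allow the faulty sensor to be identified at all.

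Hara et al. [3] give a method that is consistent under conditions on the difference between the two graphs. Conditional tests for faulty sensors appear in [4], and sample size lower bounds for detecting a change appear in [5]. Reporting a small group of suspects is established practice in process monitoring [6]. For the related task of recovering a bounded-degree graph, $O(\log n)$ readings suffice whenever the partial correlations on edges are bounded below, however ill-conditioned the model is [7].

We show that localization behaves differently. It has limits that no sample size removes, and these depend on the minors of the dependency graph. Bounded degree does not keep them bounded. We know of no earlier characterization of these limits.

## BRIEF SUMMARY

Let $G=(V,E)$ have one vertex for each of $n$ sensors. Each sensor reports $q$ real numbers, called channels; the setting of [1] is $q=1$. Let $\mathcal M_q(G)$ be the set of centered nondegenerate Gaussian laws whose precision matrix has a zero block for each pair of distinct nonadjacent sensors. Write $P_U$ for the marginal on the sensors in $U$, and $D$ for Kullback–Leibler divergence.

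Fix any $\Delta>0$. An *instance* consists of a normal law $P$, a test law $Q$ and a faulty set $F\subseteq V$ such that

$$P,Q\in\mathcal M_q(G),\qquad P_{V\setminus F}=Q_{V\setminus F},\qquad D(P\|Q)\ge\Delta. \tag{1}$$

If the two periods have different graphs, $G$ is their union. A procedure, possibly randomized, sees $m$ independent readings from each law. We consider two kinds of output.

- **A list.** Let $\ell_q(G)$ be the least $\ell$ with the following property. For every $\delta>0$, some $m$ and some procedure produce at most $\ell$ sensors that meet $F$ with probability at least $1-\delta$ on every instance.
- **A score.** This is a probability vector $a$ on $V$. Its *accuracy* is the infimum over instances of $\mathbb E\,a(F)$, where $a(F)=\sum_{i\in F}a_i$. Let $\alpha_q(G)$ be the supremum of the accuracy over all $m$ and all procedures. Equivalently, it is the best guaranteed probability that a top-ranked sensor is faulty.

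A uniform score on a list gives $\alpha_q\ge1/\ell_q$.

Two vertex sets *touch* if they intersect or are joined by an edge. A *bramble* is a family of nonempty connected sets that pairwise touch. Its *order* is the least size of a set meeting all its members, and the largest order of a bramble is $\mathrm{tw}(G)+1$ [8]. The *fractional Hadwiger number* $h_f(G)$ is the largest total nonnegative weight that can be put on the members of a bramble so that each vertex is covered by weight at most one [9].

The main results hold for every fixed $\Delta$, however large.

1. For all $G$ and $q$, we have $\ell_q(G)\le\mathrm{tw}(G)+1$ and $\alpha_q(G)\ge1/(2h_f(G))$ (Theorem 6).
2. For all $G$ and $q\ge2^n$ (Theorems 2 and 6),
$$\ell_q(G)=\mathrm{tw}(G)+1,\qquad \frac1{2h_f(G)}\le\alpha_q(G)\le\frac1{h_f(G)}.$$
3. On every graph, $O(\log n)$ channels give $\alpha_q=\Theta(1/h_f)$, and two channels give $\ell_q\ge\mathrm{tw}/\mathrm{polylog}\,\mathrm{tw}$ (Theorems 2, 5 and 6).
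4. For scalar sensors, $\ell_1$ and $1/\alpha_1$ are bounded on a family of graphs exactly when treewidth is bounded. Both have order $\mathrm{tw}+1$ when a fixed minor is excluded (Corollary 1).
5. Some scalar networks of degree four have $\ell_1=\Omega(n/\log n)$, although all partial correlations on edges are bounded away from $0$ and $\pm1$ (Theorem 4).

## DETAILED DESCRIPTION

The *channel graph* $G^{(q)}$ has one vertex per channel. Two channels are adjacent if they belong to the same sensor or to adjacent sensors. A matrix is *supported on* a graph if its off-diagonal nonzeros lie on edges. Thus $\mathcal M_q(G)$ consists of the centered Gaussians whose precision matrix is supported on $G^{(q)}$.

We write $\|x\|_Y^2=x^TYx$, and $\|Y\|$ for the spectral norm. Quotients of vectors are entrywise. The letter $C$ denotes absolute constants.

### Methods for Computing Anomaly Scores of Sensor Groups

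For $U\subseteq V$, define

$$d(U)=D(P\|Q)-D(P_{V\setminus U}\|Q_{V\setminus U}).$$

This is the divergence that disappears when the sensors in $U$ are switched off. By the chain rule, it equals the expected divergence between the two conditional laws of $x_U$ given the other sensors. For a single sensor it is the directed score of [1, 2]. We have $0\le d(U)\le D(P\|Q)$, and $d(F)=D(P\|Q)$ in every instance.

**Lemma 1.** If $P,Q\in\mathcal M_q(G)$ and no two of $U_1,\dots,U_r$ touch, then $d(\bigcup_jU_j)=\sum_jd(U_j)$.

**Proof 1.** Condition on the sensors outside the union. Under both laws the blocks $x_{U_j}$ become independent. Each has its conditional law given the neighbors of $U_j$, which is also its conditional law given $x_{V\setminus U_j}$. Divergence is additive over products. ∎

The next theorem divides the blame among individual sensors so that every group receives a fair part. It resembles the approximate core of a cooperative game on a graph, for which treewidth bounds were proved in [10, 11].

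We use a theorem of Reed and Seymour [12]: a graph with no $K_{p+1}$ minor has nonnegative weights on its independent sets, of total at most $2p$, that cover every vertex with weight at least one.

**Theorem 1.** For distinct $P,Q\in\mathcal M_q(G)$, there is a probability vector $a$ on $V$ such that

$$a(U)\ge\frac{d(U)}{2h_f(G)\,D(P\|Q)}\qquad\text{for every }U\subseteq V.$$

**Proof 2.** By the minimax theorem, it suffices to show that every distribution $\lambda$ on subsets of $V$ satisfies

$$\sum_U\lambda(U)d(U)\le2h_f(G)\,D(P\|Q)\max_{v}\sum_{U\ni v}\lambda(U). \tag{2}$$

By continuity, assume that $\lambda$ is uniform on a sequence $U_1,\dots,U_T$, with repetitions allowed and not all sets empty. Let $c$ be the largest number of these sets that contain one vertex.

Form a graph $\Gamma$ whose vertices are the pairs $(j,W)$, where $W$ is a component of $G[U_j]$. Join two pairs if their components touch, and give $(j,W)$ the value $d(W)$. By Lemma 1, the total value is $\sum_jd(U_j)$, and every independent set of $\Gamma$ has value at most $D(P\|Q)$. Let $p$ be the order of the largest clique minor of $\Gamma$. The Reed–Seymour theorem gives

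$$\sum_jd(U_j)\le2p\,D(P\|Q).$$

For each branch set of this minor, take the union of the components in it. We obtain $p$ connected sets in $G$ that pairwise touch. A vertex of $G$ belongs to at most $c$ pairs $(j,W)$, and hence to at most $c$ of these sets. Giving each set weight $1/c$ shows that $p\le c\,h_f(G)$. Dividing by $T$ proves (2). ∎

### Indistinguishable Gain Faults

When a network has a large common mode, a small gain error acts like an additive shift. We therefore seek shifts with different supports that are nearly equal in the metric of the precision matrix. Passing such matrices between graph minors follows the spirit of Colin de Verdière [13].

Let $H$ be a connected graph with at least two vertices. A *signed Laplacian* on $H$ is a symmetric matrix $Y$ supported on $H$ with $Y\mathbf 1=0$. Equivalently,

$$x^TYx=\sum_{ij\in E(H)}c_{ij}(x_i-x_j)^2$$

for real coefficients $c_{ij}$. Let $\lambda_2(Y)$ be its least eigenvalue on $\mathbf 1^\perp$, and call $Y$ *admissible* if $\lambda_2(Y)>0$.

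Vectors $w_1,\dots,w_T$ are *confusable on $H$* if, for every $\eta>0$, some admissible $Y$ satisfies

$$\|w_j\|_Y\ge1,\qquad\|w_j-w_l\|_Y\le\eta\qquad\text{for all }j,l.$$

The first tool is a quantitative form of Finsler's lemma.

**Lemma 2.** Let $R\succeq0$ and $A$ be signed Laplacians on $H$. Suppose that the positive eigenvalues of $R$ are at least $\rho>0$, and that $x^TAx\ge\mu\|x\|^2$ on $\ker R\cap\mathbf 1^\perp$, with $\mu>0$. If $M\rho\ge\mu+\|A\|+2\|A\|^2/\mu$, then $\lambda_2(MR+A)\ge\mu/2$.

**Proof 3.** Write $x\in\mathbf 1^\perp$ as $u+v$, with $u\in\ker R\cap\mathbf 1^\perp$ and $v\perp\ker R$. Then

$$x^T(MR+A)x\ge\mu\|u\|^2-2\|A\|\|u\|\|v\|+(M\rho-\|A\|)\|v\|^2.$$

Now use $2\|A\|\|u\|\|v\|\le\frac\mu2\|u\|^2+\frac{2\|A\|^2}{\mu}\|v\|^2$. ∎

**Lemma 3.** Let $H$ be a minor of $H'$ with branch sets $V_i$, and let $w_1,\dots,w_T$ be confusable on $H$. Copy the $i$-th entry of each vector to all of $V_i$. The resulting vectors are confusable on $H'[\bigcup_iV_i]$.

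**Proof 4.** Given an admissible $Y$ on $H$, define $A$ by putting each coefficient $c_{ij}$ on one edge between $V_i$ and $V_j$. Let $R$ be the sum of the ordinary Laplacians of the graphs $H'[V_i]$. The kernel of $R$ consists of the vectors that are constant on each branch set, and on these the form $A$ equals $Y$. By Lemma 2, $MR+A$ is admissible for large $M$. It gives the copied vectors and their differences the original norms. ∎

**Lemma 4.** Let $w_1,\dots,w_T$ be confusable on a connected subgraph $H$ of $G^{(q)}$. Let $F_j$ be the set of sensors that own a channel in the support of $w_j$.

For every $\varepsilon>0$, there are instances $(P,Q_j,F_j)$ with $D(Q_j\|Q_l)\le\varepsilon$ for all $j,l$. Each $Q_j$ arises from $P$ by multiplying the channels in the support of $w_j$ by factors within $\varepsilon$ of one. Consequently, even if $P$ is known to the procedure:

(a) $\ell_q(G)$ is at least the least size of a set that meets every $F_j$.

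(b) $\alpha_q(G)\le\max_v\sum_{j:\,v\in F_j}\lambda_j$ for every probability vector $\lambda$.

**Proof 5.** Let $\nu=|V(H)|$ and $\xi=2\sqrt\Delta$. Choose $Y$ for $\eta=\sqrt\varepsilon/\xi$. For $t>0$, let $P$ have precision matrix

$$X=Y+(t^2/\nu)I$$

on $H$. All other channels are independent standard normal variables and are never altered. We have

$$X^{-1}=t^{-2}\mathbf 1\mathbf 1^T+\Sigma_0,\qquad0\preceq\Sigma_0\preceq I/\lambda_2(Y).$$

Let $B=I+t\,\mathrm{diag}(v)$ with $t\|v\|_\infty\le1/2$, and write $BP$ for the law of $Bx$ when $x\sim P$. The Gaussian divergence formula gives

$$2D(BP\|P)=v^TXv+t^2\,\mathrm{tr}\big(X\,\mathrm{diag}(v)\,\Sigma_0\,\mathrm{diag}(v)\big)+2\sum_i\big(tv_i-\ln(1+tv_i)\big).$$

Therefore

$$0\le2D(BP\|P)-\|v\|_Y^2\le t^2\|v\|^2\big(3+\|X\|/\lambda_2(Y)\big). \tag{3}$$

Set $B_j=I+t\xi\,\mathrm{diag}(w_j)$ and $Q_j=B_jP$. Diagonal scaling preserves the zeros of the precision matrix, and the sensors outside $F_j$ are unchanged. Divergence is invariant under invertible maps, so we can apply (3) twice:

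- $D(P\|Q_j)=D(B_j^{-1}P\|P)$, with $v=-\xi w_j/(\mathbf 1+t\xi w_j)$.
- $D(Q_j\|Q_l)=D(B_l^{-1}B_jP\|P)$, with $v=\xi(w_j-w_l)/(\mathbf 1+t\xi w_l)$.

As $t\to0$, the first divergence tends to $\xi^2\|w_j\|_Y^2/2\ge2\Delta$. The second tends to $\xi^2\|w_j-w_l\|_Y^2/2\le\varepsilon/2$. A small $t$ gives the required instances.

Now fix $m$ and a procedure. By Pinsker's inequality, its output laws under instances $j$ and $1$ differ in total variation by at most $\zeta=\sqrt{m\varepsilon/2}$. We may make $\zeta$ arbitrarily small.

For (a), suppose that the list is too short to meet every $F_j$. Under instance $1$, it misses some fixed $F_j$ with probability at least $1/T$. Under instance $j$, it therefore fails with probability at least $1/T-\zeta$. We can make this at least $1/(2T)$, whatever $m$ is.

For (b), the accuracy is at most

$$\sum_j\lambda_j\,\mathbb E_j\,a(F_j)\le\mathbb E_1\sum_va_v\sum_{j:\,v\in F_j}\lambda_j+\zeta.$$

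This proves the bound. ∎

**Remark 1.** By (3) and the two formulas for $v$, we can take $1/t$ bounded by a fixed polynomial in $\nu$, $\|Y\|$, $1/\lambda_2(Y)$, $\max_j\|w_j\|$ and $1/\varepsilon$, times a constant depending on $\Delta$. The condition numbers of $P$ and $Q_j$ then obey a bound of the same kind.

All our confusable vectors come from one construction. On a subspace defined by local equations, a sum of local terms equals the square of a single linear functional.

**Proposition 1.** Let $R\succeq0$ and $J$ be symmetric matrices supported on $H$, and let $\mathcal K=\ker R$. Suppose that

$$x^TJx=s(x)^2\qquad(x\in\mathcal K)$$

for a linear functional $s$. Suppose also that some $e\in\mathcal K$ has $s(e)=0$ and no zero entry. If $w_1,\dots,w_T\in\mathcal K$ satisfy $s(w_j)=1$, then the vectors $w_j/e$ are confusable on $H$.

**Proof 6.** Rescale the coordinates so that $e=\mathbf 1$. By polarization, $x^TJ\mathbf 1=s(x)s(\mathbf 1)=0$ for all $x\in\mathcal K$. Hence $J\mathbf 1=Rz$ for some $z$. Put

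$$J'=J-\mathrm{diag}(z)R-R\,\mathrm{diag}(z).$$

This is a signed Laplacian on $H$, and its quadratic form agrees with that of $J$ on $\mathcal K$.

Let $L$ be the ordinary Laplacian of $H$ and let $\theta>0$. By Lemma 2, $Y=MR+J'+\theta L$ is admissible for all large $M$. For $w\in\mathcal K$,

$$\|w\|_Y^2=s(w)^2+\theta\,w^TLw.$$

Thus $\|w_j\|_Y\ge1$, while $\|w_j-w_l\|_Y\to0$ as $\theta\to0$. ∎

### Hardness of Localization

In the next two proofs, $\sigma=(1,\dots,1,1-T)\in\mathbb R^T$ with $T\ge2$. Its entries are nonzero and sum to zero. The $j$-th unit vector is $e_j$.

#### General Dependency Graphs

**Theorem 2.** Let $G$ be any graph. If $q\ge2^n$, then $\ell_q(G)\ge\mathrm{tw}(G)+1$ and $\alpha_q(G)\le1/h_f(G)$. If $q\ge6\ln(2n)$, then $\alpha_q(G)\le4/h_f(G)$.

**Proof 7.** Apply Proposition 1 to the complete graph $K_T$ with $R=0$, $J=\sigma\sigma^T$, $s(x)=\sigma^Tx$ and $e=\mathbf 1$. It shows that the vectors $e_j/\sigma_j$ are confusable.

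Let $F_1,\dots,F_T$ be members of a bramble, with repetitions allowed, and suppose that each sensor lies in at most $q$ of them. At each sensor, assign distinct channels to the indices $j$ whose sets contain it. The channels assigned to $1,\dots,T$ are the branch sets of a $K_T$ minor in $G^{(q)}$. By Lemma 3, Lemma 4 applies with faulty sets $F_1,\dots,F_T$. For $T=1$, its conclusions (a) and (b) are trivial.

Every bramble has at most $2^n$ members, so $q\ge2^n$ allows us to use a whole bramble. A bramble of order $\mathrm{tw}(G)+1$ gives the list bound. An optimally weighted bramble, with $\lambda$ proportional to its weights, gives the score bound.

For the last claim, draw $T=\lfloor h_fq/2\rfloor$ independent members from this $\lambda$. Each sensor lies in at most $q/2$ of them in expectation. By Chernoff's inequality, it lies in more than $q$ with probability at most $e^{-q/6}\le1/(2n)$. Hence some draw respects the limit $q$ at every sensor. Uniform weights on that draw give $\alpha_q\le q/T\le4/h_f$. ∎

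A clique minor is a bramble with disjoint members, so it needs only one channel. Together with Theorem 6, this gives the exact scalar values $\ell_1=1/\alpha_1=\mathrm{tw}+1$ on chordal graphs.

#### Grid Networks

A planar graph has no large clique minor. We let signals cross by a linear version of the crossover gadget for planar circuits [14].

**Theorem 3.** Suppose that $G$ contains the $3T\times3T$ grid as a minor, with $T\ge2$. Then $\alpha_1(G)\le2/T$ and $\ell_1(G)\ge T/2$. If $G$ itself contains this grid as a subgraph, faulty sets of size at most $9T$ suffice.

For each $m$, no score has accuracy above $3/T$ even on the instances with condition numbers at most $C_\Delta(nm)^C$. Here $C_\Delta$ depends only on $\Delta$.

**Proof 8.** Divide the grid into $3\times3$ boxes $(i,j)$, where $i$ is the column and $j$ is the row. Keep the boxes with $i\le j$. *Hook $j$* consists of the $T$ boxes

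$$(1,j),\dots,(j,j),(j,j+1),\dots,(j,T).$$

For $i<j$, hooks $i$ and $j$ cross in box $(i,j)$. Form a minor $H$ in three steps.

1. In each box with $i<j$, contract every corner into the next side midpoint clockwise. This leaves a wheel with center $\mathsf C$ and rim $\mathsf N,\mathsf E,\mathsf S,\mathsf W$.
2. Contract each diagonal box to one vertex.
3. Contract the edges between facing side midpoints of adjacent kept boxes.

Define $R$ and $J$ by sums over the boxes with $i<j$:

$$x^TRx=\sum_{i<j}\Big[(2x_{\mathsf C}-x_{\mathsf W}-x_{\mathsf S})^2+(2x_{\mathsf C}-x_{\mathsf W}-x_{\mathsf N})^2+(2x_{\mathsf C}-x_{\mathsf E}-x_{\mathsf S})^2\Big],$$

$$x^TJx=-\sum_{i<j}\sigma_i\sigma_j(x_{\mathsf W}-x_{\mathsf S})^2.$$

Each square involves a triangle or an edge of a wheel, so both matrices are supported on $H$.

The kernel of $R$ is parametrized by $z\in\mathbb R^T$. In box $(i,j)$,

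$$x_{\mathsf W}=x_{\mathsf E}=z_j,\qquad x_{\mathsf N}=x_{\mathsf S}=z_i,\qquad x_{\mathsf C}=(z_i+z_j)/2.$$

Since $\sum_i\sigma_i=0$, on this kernel we have

$$x^TJx=-\sum_{i<j}\sigma_i\sigma_j(z_i-z_j)^2=(\sigma^Tz)^2.$$

Apply Proposition 1 with $s=\sigma^Tz$, $e=\mathbf 1$, and $w_j$ the kernel vector for $z=e_j/\sigma_j$. The support of $w_j$ comes from grid vertices in hook $j$. Each hook has $9T$ vertices, and each vertex lies in at most two hooks. Lemmas 3 and 4, with uniform $\lambda$, prove the first assertions.

For the condition numbers, take $\varepsilon=1/(mT^2)$, so that $\zeta\le1/T$ in Proof 5. For any $x$, crossing a box along a hook changes the rim value by at most $2\sqrt{x^TRx}$. Starting from the diagonal boxes, we find a kernel vector that differs from $x$ by at most $(2T+1)\sqrt{x^TRx}$ in each entry. The positive eigenvalues of $R$ are therefore at least $n^{-C}$.

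The same bound holds for ordinary Laplacians of connected graphs. Also $\|J\|\le n^C$, $\|w_j\|_\infty\le1$ and $J\mathbf 1=0$, so we may take $J'=J$ and $\theta=\eta^2n^{-C}$ in Proof 6. In the two uses of Lemma 2, in Proofs 6 and 4, the quantities $M$ and $1/\mu$ are thus polynomial in $n$ and $1/\eta$. Remark 1 completes the proof. ∎

#### Networks of Degree Four

The next construction hides an anomaly from every set of almost linearly many sensors. It borrows polynomial secret sharing and its product rule [15, 16]. Fast Fourier circuits have been used for a related purpose in masking against side channels [17].

**Theorem 4.** For each $r=2^p\ge8$, there is a graph $H_r$ with $n=r(2p+1)$ vertices and maximum degree four such that $\ell_1(H_r)\ge r$. For every $\varepsilon>0$, the hard instances can be chosen with two further properties.

(a) Under both laws, every edge has partial correlation of absolute value in $[1/25,\,3/4]$.

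(b) For every set $U$ of fewer than $r$ sensors, $D(P_U\|Q_U)\le\varepsilon$ and $D(Q_U\|P_U)\le\varepsilon$.

By (a) and [7], the graph can be learned from $O(\log n)$ readings. By (b), applied to closed neighborhoods, the conditional Kullback–Leibler score of [1] is at most $\varepsilon$ at every sensor, even when computed from the true models. Yet $D(P\|Q)\ge\Delta$.

**Proof 9.** Let $\Omega_0=\{0\}$ and $\Omega_{l+1}=\{\pm\sqrt{6+\omega}:\omega\in\Omega_l\}$. For $l\ge1$, the set $\Omega_l$ consists of $2^l$ real algebraic numbers with $\sqrt3\le|\omega|\le3$.

For a polynomial $f$ of degree less than $r$, define polynomials $f_u$, indexed by binary words $u$ of length at most $p$, by

$$f_\emptyset=f,\qquad f_u(y)=f_{u0}(y^2-6)+y\,f_{u1}(y^2-6).$$

Then $\deg f_u<2^{p-|u|}$. The map from $f$ to the constants $(f_u)_{|u|=p}$ is a linear bijection with rational coefficients.

The graph has an *input* vertex for each word of length $p$. It has a *gate* $(u,\omega)$ for each $|u|<p$ and $\omega\in\Omega_{p-|u|+1}$. Join each gate $g=(u,\omega)$ to its two parents

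$$g_0=(u0,\omega^2-6),\qquad g_1=(u1,\omega^2-6).$$

When $|u|=p-1$, the parents are the inputs $u0$ and $u1$. There are $2r$ gates at each of the $p$ levels. Every input has four children, and every gate has at most two. The graph is connected and has maximum degree four. Set

$$x^TRx=\sum_{g=(u,\omega)}(x_g-x_{g_0}-\omega x_{g_1})^2.$$

The gates $(u,\omega)$ and $(u,-\omega)$ have the same parents, and their cross terms between the parents cancel. So $R$ is supported on $H_r$.

The kernel $\mathcal K$ of $R$ is parametrized by $f$, with $x_u=f_u$ at inputs and $x_{(u,\omega)}=f_u(\omega)$ at gates. Every coordinate is a nonzero linear functional of $f$ with algebraic coefficients.

Put $s(f)=f(\pi)$, where $\pi=3.14\ldots$ Since $\deg f^2<2r=|\Omega_{p+1}|$, Lagrange interpolation gives constants $c_\omega$, independent of $f$, such that

$$s(f)^2=\sum_{\omega\in\Omega_{p+1}}c_\omega f(\omega)^2=\sum_{\omega\in\Omega_{p+1}}c_\omega\,x_{(\emptyset,\omega)}^2.$$

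This defines a diagonal matrix $J$.

Let $|U|<r$. Vanishing on $U$ imposes fewer than $r$ linear equations with real algebraic coefficients. They have a nonzero solution $f$ with real algebraic coefficients, and $f(\pi)\ne0$ because $\pi$ is transcendental. After scaling, we obtain $w_U\in\mathcal K$ that vanishes on $U$ and has $s(w_U)=1$.

For each vertex $i$, choose $x\in\mathcal K$ with $x_i\ne0$. Then $x-s(x)w_{\{i\}}$ lies in $\ker s$ and has a nonzero $i$-th entry. A generic combination of these vectors supplies $e$ for Proposition 1. No set of fewer than $r$ sensors meets the supports of all the $w_U$, so Lemma 4 gives $\ell_1(H_r)\ge r$.

For (a), the diagonal entries of $R$ lie in $[1,24]$, and its entries on edges have absolute value at least one. A parent's diagonal entry is at least twice the square of its entry toward any child. Hence

$$\frac1{24}\le\frac{|R_{ij}|}{\sqrt{R_{ii}R_{jj}}}\le\frac1{\sqrt2}\qquad\text{on every edge}.$$

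These ratios are invariant under diagonal scaling. Taking $M$ large in Proof 6 and $t$ small in Proof 5 gives (a).

For (b), let $Q$ be any of the test laws, and let $Q'$ be the one associated with $w_U$. Then $P_U=Q'_U$. Both divergences between $Q$ and $Q'$ are at most $\varepsilon$, and taking marginals cannot increase them. ∎

#### Sensors With Two Channels

We use two known facts.

- **Expander embedding.** A graph of sufficiently large treewidth $\tau$ contains $h\ge\tau/\mathrm{polylog}\,\tau$ disjoint paths and a second family of pairwise disjoint paths, each joining two paths of the first family. The two families may intersect. The resulting multigraph on $h$ vertices has edge expansion $\Omega(1)$ and maximum degree $O(\log^2h)$. This is constructed in [18, Section 3] from the results of [19, 20].
- **Minors of expanders.** For an absolute constant $c$, every $h$-vertex graph with edge expansion at least $\phi\in(0,1]$ and maximum degree $d_0$ contains as a minor every graph with at most $(\phi/d_0)^c\,h/(c\log h)$ vertices and edges [21].

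**Theorem 5.** For every $G$ and $q\ge2$, we have $\ell_q(G)\ge\mathrm{tw}(G)/\mathrm{polylog}\,\mathrm{tw}(G)$. For $n$-vertex graphs of bounded degree with edge expansion bounded below, $\ell_1(G)=\Omega(n/\log^2n)$.

**Proof 10.** Small treewidth is absorbed into the constants. Put the first family of paths on channel one and the second on channel two. This exhibits the expander as a minor of $G^{(2)}$. Its underlying simple graph has expansion $\Omega(1/\log^2h)$. By the second fact, $G^{(2)}$ contains $H_r$ as a minor for some $r\ge\mathrm{tw}(G)/\mathrm{polylog}\,\mathrm{tw}(G)$.

Transfer the vectors $w_U/e$ of Proof 9 by Lemma 3. A set of fewer than $r/2$ sensors meets fewer than $r$ branch sets, so it misses one of the transferred supports. Lemma 4 gives $\ell_q(G)\ge r/2$.

If $G$ is itself a bounded-degree expander, the second fact gives an $H_r$ minor directly in $G$, with $r\log r=\Omega(n/\log n)$. The same argument then applies with one channel. ∎

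### Algorithm Description

Let $S^A$ and $S^B$ be the sample second-moment matrices of the normal and test periods. For $U\subseteq V$, let $\hat\rho(U)$ be the largest value of $|\ln\lambda|$ over the eigenvalues $\lambda$ of $(S^A_U)^{-1}S^B_U$. Set $\hat\rho(\emptyset)=0$. The algorithm does not need to know $G$.

**Algorithm 1: Localization by marginal comparisons**

1. Choose a tolerance $\gamma>0$.
2. Call $U$ *flagged* if $\hat\rho(U)>2\gamma$.
3. Call $F'$ *compatible* if $V\setminus F'$ is not flagged.
4. Output as the list a smallest flagged set, or the empty set if none is flagged.
5. Output as the score a probability vector $a$ that maximizes $\min\{a(F'):F'\text{ compatible}\}$.

### Convergence Analysis

We use the standard Gaussian covariance bound [22, Theorem 4.6.1]. In dimension $b$, if $\gamma\le1$ and $m\ge C(b+\ln(2/\delta))/\gamma^2$, then with probability at least $1-\delta$,

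$$e^{-\gamma}\Sigma\preceq S\preceq e^{\gamma}\Sigma. \tag{4}$$

The bound does not depend on the eigenvalues of $\Sigma$.

**Theorem 6.** Let $0<\varepsilon<1/2$ and $0<\delta<1$. Set

$$\gamma^2=\min\Big\{\frac1{16},\frac{\varepsilon\Delta}{8n^2q}\Big\},\qquad m\ge\frac{C(nq+\ln(2/\delta))}{\gamma^2}.$$

On every instance, with probability at least $1-\delta$, Algorithm 1 has the following properties.

(a) Its list has at most $\mathrm{tw}(G)+1$ sensors and meets $F$.

(b) Its score satisfies $a(F)\ge(1-\varepsilon)/(2h_f(G))$.

(c) The set $F$ is compatible, and every compatible set touches $F$.

In particular, $\ell_q(G)\le\mathrm{tw}(G)+1$ and $\alpha_q(G)\ge1/(2h_f(G))$.

**Proof 11.** Assume that (4) holds in both periods. Then $\hat\rho(U)$ is within $2\gamma$ of its population value for every $U$. A set disjoint from $F$ has population value zero. So every flagged set meets $F$, and $F$ is compatible.

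If $U$ is not flagged, the population eigenvalues have the form $e^\theta$ with $|\theta|\le4\gamma\le1$. Since $e^\theta-1-\theta\le\theta^2$ in this range,

$$D(P_U\|Q_U)\le8\gamma^2q|U|. \tag{5}$$

For (a), take a rooted tree decomposition of width $\mathrm{tw}(G)$ with at most $n$ bags $W_t$. Let $Z_t$ be the intersection of $W_t$ with its parent bag, and let $Z_t$ be empty at the root. Both laws factor into the conditional laws of $x_{W_t\setminus Z_t}$ given $x_{Z_t}$. The chain rule gives

$$D(P\|Q)=\sum_t\big[D(P_{W_t}\|Q_{W_t})-D(P_{Z_t}\|Q_{Z_t})\big]\le\sum_tD(P_{W_t}\|Q_{W_t}). \tag{6}$$

This is the known subadditivity of divergence for Bayesian networks [23, 24]. If no bag were flagged, (5) would bound the right side by $8\gamma^2n^2q<\Delta$, a contradiction. Hence a smallest flagged set has at most $\mathrm{tw}(G)+1$ sensors.

For (b), inequality (5) shows that every compatible $F'$ has $d(F')\ge(1-\varepsilon)D(P\|Q)$. The vector of Theorem 1 gives all these sets mass at least $(1-\varepsilon)/(2h_f)$. The maximizer in step 5 does at least as well, and $F$ is one of these sets.

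For (c), a compatible $F'$ that did not touch $F$ would give $d(F\cup F')\ge(2-\varepsilon)D(P\|Q)$ by Lemma 1. This is impossible. ∎

A known tree decomposition makes the list fast to compute and can reduce the sample size.

**Proposition 2.** Suppose that a tree decomposition of $G$ with at most $n$ bags is given. Suppose that each bag has at most $b$ channels and that at most $\beta$ bags meet $F$. Test only the bags, with

$$\gamma^2=\min\Big\{\frac1{16},\frac{\Delta}{16\beta b}\Big\},\qquad m\ge\frac{C(b+\ln(2n/\delta))}{\gamma^2}.$$

With probability at least $1-\delta$, some bag is flagged and every flagged bag meets $F$. The tests take $O(nmb^2)$ arithmetic operations.

**Proof 12.** Apply (4) to each bag in both periods, with a union bound. As before, flagged bags meet $F$. At most $\beta$ terms on the right of (6) are nonzero. If no bag were flagged, their sum would be at most $8\gamma^2b\beta\le\Delta/2$, a contradiction. Each bag requires two $b\times b$ moment matrices and one generalized eigenvalue test, at cost $O(mb^2)$ since $m\ge b$. ∎

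For example, with bounded bandwidth, a fixed number of channels and fixed $\Delta$, a network with $k$ faulty sensors needs only $O(k\log(n/\delta))$ readings.

We finish with the scalar setting of [1]. Every graph of treewidth $\tau$ contains a grid minor of side $\tau^{1/9}/\mathrm{polylog}\,\tau$ [25]; a recent preprint improves the exponent to $1/6$ [26]. If a fixed minor is excluded, the side is $\Omega(\tau)$ [27].

**Corollary 1.** Let $q=1$.

(a) For a family of graphs, the following are equivalent: $\ell_1$ is bounded; $\alpha_1$ is bounded away from zero; treewidth is bounded.

(b) On graphs that exclude a fixed minor, including planar graphs, $\ell_1$ and $1/\alpha_1$ are both $\Theta(\mathrm{tw}+1)$.

(c) On the $g\times g$ grid with at most $k$ faulty sensors, the shortest list and the reciprocal of the best accuracy are both $\Theta(\min\{k,g\})$.

(d) Among graphs that satisfy the sparsity constraint $n+2|E|\le\kappa$, the least value of $\alpha_1$ is $\Theta(\kappa^{-1/2})$. The largest value of $\ell_1$ is $\Omega(\kappa/\log\kappa)$.

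**Proof 13.** Theorem 6 gives $1/\alpha_1\le\ell_1\le\mathrm{tw}+1$. Theorem 3 and the grid minor theorems then prove (a) and (b).

For the upper bound in (c), the grid has treewidth at most $g$. Alternatively, choose a compatible set of size at most $k$. By Theorem 6(c), its closed neighborhood meets $F$, and this neighborhood has at most $5k$ sensors. For the lower bound, use Theorem 3 with $T=\lfloor\min\{k/9,g/3\}\rfloor$. The case $T<2$ is trivial.

For (d), draw two independent members of an optimally weighted bramble, with probabilities proportional to the weights. They always touch, and each contains a given vertex with probability at most $1/h_f$. A union bound over ordered pairs of equal or adjacent vertices gives $1\le(n+2|E|)/h_f^2$. Hence $\alpha_1\ge1/(2\sqrt\kappa)$. Grids attain this order by Theorem 3, and Theorem 4 gives the list bound. ∎

### Scope of the Results

The lower bounds concern guarantees that are uniform over the strength of the correlations. In any one fixed instance, some covariance entry changes, so a list of two sensors works once $m$ is large enough for that instance. Theorem 3 shows that on grids the obstruction already appears with condition numbers polynomial in $n$ and $m$.

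The quantity $\ell_q$ requires the error probability to tend to zero. The error floor in Lemma 4 is independent of $m$, but it can be exponentially small in $n$. If a fixed error probability $\delta$ is acceptable, drawing $O(h_f\log(2/\delta))$ sensors from the score of Theorem 6 also gives a valid list.

Two questions remain open. For scalar sensors on arbitrary graphs, our upper and lower bounds are only polynomially related. The score in Algorithm 1 takes exponential time as stated, and we do not know whether its guarantee can be attained efficiently.

## REFERENCES CITED

[1] D. Phan, M. Menickelly, J. R. Kalagnanam, T. Idé. Learning sparsity-constrained Gaussian graphical models in anomaly detection. US Patent 11,216,743 B2, 2022.

[2] T. Idé, A. Lozano, N. Abe, Y. Liu. Proximity-based anomaly detection using sparse structure learning. SDM, 2009.

[3] S. Hara, T. Morimura, T. Takahashi, H. Yanagisawa, T. Suzuki. A consistent method for graph based anomaly localization. AISTATS, 2015.

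[4] S. Kulinski, S. Bagchi, D. Inouye. Feature shift detection: localizing which features have shifted via conditional distribution tests. NeurIPS, 2020.

[5] A. Gangrade, B. Nazer, V. Saligrama. Lower bounds for two-sample structural change detection in Ising and Gaussian models. arXiv:1710.10366.

[6] D. Gorinevsky. Fault isolation in data-driven multivariate process monitoring. IEEE Trans. Control Syst. Technol. 23, 2015.

[7] S. Misra, M. Vuffray, A. Lokhov. Information theoretic optimal learning of Gaussian graphical models. COLT, 2020.

[8] P. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. J. Combin. Theory B 58, 1993.

[9] J. Fox. Constructing dense graphs with sublinear Hadwiger number. arXiv:1108.4953.

[10] R. Meir, Y. Zick, E. Elkind, J. Rosenschein. Bounding the cost of stability in games over interaction networks. AAAI, 2013.

[11] N. Bousquet, Z. Li, A. Vetta. Coalition games on interaction graphs: a horticultural perspective. arXiv:1502.07713.

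[12] B. Reed, P. Seymour. Fractional colouring and Hadwiger's conjecture. J. Combin. Theory B 74, 1998.

[13] Y. Colin de Verdière. Multiplicities of eigenvalues and tree-width of graphs. J. Combin. Theory B 74, 1998.

[14] W. F. McColl. Planar crossovers. IEEE Trans. Comput. 30, 1981.

[15] A. Shamir. How to share a secret. Commun. ACM 22, 1979.

[16] M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC, 1988.

[17] D. Goudarzi, A. Joux, M. Rivain. How to securely compute with noisy leakage in quasilinear complexity. ASIACRYPT, 2018.

[18] M. Hatzel, P. Komosa, M. Pilipczuk, M. Sorge. Constant congestion brambles. arXiv:2008.02133.

[19] C. Chekuri, J. Chuzhoy. Polynomial bounds for the grid-minor theorem. J. ACM 63, 2016.

[20] R. Khandekar, S. Rao, U. Vazirani. Graph partitioning using single commodity flows. J. ACM 56, 2009.

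[21] J. Chuzhoy, R. Nimavat. Large minors in expanders. arXiv:1901.09349.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] C. Daskalakis, Q. Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. COLT, 2017.

[24] M. Ding, C. Daskalakis, S. Feizi. GANs with conditional independence graphs: on subadditivity of probability divergences. AISTATS, 2021.

[25] J. Chuzhoy, Z. Tan. Towards tight(er) bounds for the excluded grid theorem. J. Combin. Theory B 146, 2021.

[26] M. Hajiaghayi. A polynomial-time sixth-power excluded grid theorem. arXiv:2611.16755.

[27] E. Demaine, M. Hajiaghayi. Linearity of grid minors in treewidth with applications through bidimensionality. Combinatorica 28, 2008.
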